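\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Coefficients of conditional entropies in tensorization]{Enlarge the coefficients of conditional entropies\\ in tensorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a product space, the Boltzmann--Gibbs entropy of a function is at most the sum of its conditional entropies. For the entropy with a smooth density $\Phi$ such that $\Phi''>0$, this tensorization inequality is known to hold exactly when $1/\Phi''$ is concave.

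We allow the coefficients of the conditional entropies to be multiplied by a dimension-free constant, and determine all convex functions $\Phi$ on an open interval for which the inequality then holds. No smoothness is assumed, and the mean of the function is not prescribed. For a non-affine $\Phi$ on the real line, the condition is that its distributional second derivative is a Muckenhoupt $A_\infty$ weight. On other intervals a logarithmic loss is permitted.

We then show that these entropies fall into exactly two classes. On finite state spaces, and up to a factor depending only on $\Phi$, their best constants in approximate tensorization and in $\Phi$-Sobolev inequalities are either always those of the variance or always those of the Boltzmann--Gibbs entropy. Finally, for a convex $C^2$-density and a prescribed mean, we find the best constant in the Gaussian $\Phi$-Sobolev inequality up to absolute factors.
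\end{abstract}
\maketitle

\section{Introduction and results}
The Boltzmann--Gibbs entropy $S_1(p)=-\sum_j p_j\log p_j$ is extensive. Its value at a joint law exceeds its value at a marginal by a linear combination of conditional entropies, whose coefficients are the marginal probabilities. Takatsu~\cite[Theorem 1.2]{T} studied the functionals $\sum_j s(p_j)$ with density $s\in C([0,1])\cap C^2((0,1])$ and $s''<0$. She proved that such an identity leaves only the Boltzmann--Gibbs and Tsallis entropies, up to normalization, even if the coefficients may be any function of the marginal probabilities. For other densities she bounded the difference between the joint and the marginal value by means of the ratio $s''(rt)/s''(t)$ \cite[Theorem 1.3]{T}.

For a general density one can therefore hope only for inequalities. In high dimension, extensivity is mostly used through the tensorization inequality. We ask which densities keep this inequality when its coefficients are changed by a bounded factor, and whether these densities behave in any new way.

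Throughout, $I\subset\R$ is a nonempty open interval and $\Phi:I\to\R$ is convex and not affine. It plays the role of $-s$. For a probability measure $\pi$ on a finite set $\Omega$ and $f:\Omega\to I$, the \emph{$\Phi$-entropy} of $f$ is
\[
\Ent^\Phi_\pi(f):=\E_\pi\Phi(f)-\Phi(\E_\pi f).
\]
Suppose that $\pi$ is a product measure on $\Omega=\Omega_1\times\dots\times\Omega_n$. Let $\pi^{i,\omega}$ be the law obtained from the point $\omega$ by resampling its $i$th coordinate. The \emph{tensorization inequality} with constant $C$ is
\begin{equation}\label{ten}
\Ent^\Phi_\pi(f)\le C\sum_{i=1}^n\sum_{\omega\in\Omega}\pi(\omega)\Ent^\Phi_{\pi^{i,\omega}}(f)
\qquad\text{for all }f:\Omega\to I.
\end{equation}
The $i$th summand is the difference between the internal energy $\E_\pi\Phi(f)$ and that of the marginal of $f$ in which the $i$th coordinate is integrated out. The case $C=1$ is classical.

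\begin{theorem}[Lata{\l}a--Oleszkiewicz \cite{LO}; see \cite{C1,C2} for the equivalence]\label{LO}
Let $\Phi$ be smooth with $\Phi''>0$. Then \eqref{ten} holds with $C=1$ on all finite product probability spaces if and only if $1/\Phi''$ is concave.
\end{theorem}

This class of densities is the standard setting for moment inequalities~\cite{BBLM}, convex Sobolev inequalities~\cite{AMTU,C1} and the tensorization of strong data processing constants~\cite{R}; see~\cite{WG} for recent work. To our knowledge, the densities for which \eqref{ten} holds with some dimension-free constant have not been identified. The recent classification in~\cite{CCY} concerns a different property, namely exact formulas for a divergence between two product measures.

We write $\Phi'$ for the right derivative of $\Phi$, and $\Phi''$ for the derivative of $\Phi'$, which exists almost everywhere. For $a<b$ in $I$ and $p\in[0,1]$, set $h(p):=S_1((p,1-p))$ and
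\begin{align*}
\Delta_{a,b}(p)&:=(1-p)\Phi(a)+p\Phi(b)-\Phi((1-p)a+pb),\\
g(a,b)=g(b,a)&:=\int_a^b\sqrt{\Phi''(t)}\,dt,\\
\ell(a,b)&:=1+\log\left(1+\frac{b-a}{\dist([a,b],\R\setminus I)}\right).
\end{align*}
Thus $\ell\equiv1$ if $I=\R$, and $\ell(a,b)=1+\log(b/a)$ if $I=(0,\infty)$. The Cauchy--Schwarz inequality gives $g(a,b)^2\le(b-a)(\Phi'(b)-\Phi'(a))$. Our first result says that tensorization amounts to reversing this bound.

\begin{theorem}\label{class}
For a non-affine convex function $\Phi$ on an open interval $I$, the following are equivalent.
\begin{itemize}
\item[\rm(a)] There exists $C<\infty$ such that \eqref{ten} holds on all finite product probability spaces.
\item[\rm(b)] There exists $C<\infty$ such that \eqref{ten} holds for the uniform measure on $\{0,1\}^n$ for every $n$.
\item[\rm(c)] There exists $A<\infty$ such that, for $a<b$ in $I$ and $p\in(0,1)$,
\begin{equation}\label{two}
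\Delta_{a,b}(p)\le A\,h(p)\,g(a,b)^2.
\end{equation}
\item[\rm(d)] There exists $A<\infty$ such that, for $a<b$ in $I$,
\begin{equation}\label{Alog}
(b-a)(\Phi'(b)-\Phi'(a))\le A\,\ell(a,b)\,g(a,b)^2.
\end{equation}
\end{itemize}
\end{theorem}

We next drop independence and allow arbitrary coefficients. Let
\[
B_\Phi(x,y):=\Phi(x)-\Phi(y)-\Phi'(y)(x-y).
\]
A \emph{system} $\cX$ consists of a finite set $\Omega$, probability measures $\pi,\pi_1,\dots,\pi_k$ on $\Omega$, and nonnegative numbers $\alpha_1,\dots,\alpha_k$ and $\beta(\omega,\omega')$ for $\omega,\omega'\in\Omega$. Put
\[
\cE^\Phi(f):=\sum_{j=1}^k\alpha_j\Ent^\Phi_{\pi_j}(f)+\sum_{\omega,\omega'}\beta(\omega,\omega')B_\Phi(f(\omega),f(\omega')).
\]
Let $C_\Phi(\cX)$ be the least $C\ge0$ such that $\Ent_\pi^\Phi(f)\le C\cE^\Phi(f)$ for all $f:\Omega\to I$, and let it be $\infty$ if there is none. We replace the symbol $\Phi$ by $1$ for $x\log x$ on $(0,\infty)$, and by $2$ for $x^2$ on $\R$.

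If $\beta=0$ and the $\pi_j$ are conditional laws of $\pi$, then $C_\Phi(\cX)$ is a constant of approximate tensorization or of block factorization, as in~\cite{CMT,CP}. For a Markov chain with rates $q$, semigroup $(P_t)$ and invariant law $\pi$, take $k=0$ and $\beta(\omega,\omega')=\pi(\omega')q(\omega',\omega)$. Then $C_\Phi(\cX)$ is the $\Phi$-Sobolev constant. For differentiable $\Phi$, its inverse is the best $\lambda$ in $\Ent^\Phi_\pi(P_tf)\le e^{-\lambda t}\Ent^\Phi_\pi(f)$. Here $C_2$ and $C_1$ correspond to the Poincar\'e and modified logarithmic Sobolev inequalities. We denote by $\cW_n$ the system of the walk on $\{0,1\}^n$ that flips each coordinate at rate one.

The behavior of $C_\Phi$ depends on whether \eqref{Alog} holds without the logarithm, that is, whether
\begin{equation}\label{Ainf}
(b-a)(\Phi'(b)-\Phi'(a))\le A\,g(a,b)^2\qquad\text{for }a<b\text{ in }I.
\end{equation}

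\begin{theorem}\label{tri}
For a non-affine convex function $\Phi$ on an open interval, exactly one of the following occurs. In {\rm(i)} and {\rm(ii)}, the constant $K<\infty$ depends only on $A$.
\begin{itemize}
\item[\rm(i)] Condition \eqref{Ainf} holds for some $A$, and
\[
C_2(\cX)\le C_\Phi(\cX)\le KC_2(\cX)\qquad\text{for every system }\cX.
\]
\item[\rm(ii)] Condition \eqref{Alog} holds for some $A$, condition \eqref{Ainf} holds for no constant, and
\[
C_1(\cX)\le C_\Phi(\cX)\le KC_1(\cX)\qquad\text{for every system }\cX.
\]
\item[\rm(iii)] Condition \eqref{Alog} holds for no constant, and $C_\Phi(\cW_n)\to\infty$ as $n\to\infty$.
\end{itemize}
\end{theorem}

Thus no single density gives a tensorizing inequality that lies strictly between those for the variance and the Boltzmann--Gibbs entropy, or strictly beyond the latter. Moreover, every approximate tensorization, block factorization or modified logarithmic Sobolev inequality for $x\log x$ on a finite space passes to all densities in Theorem~\ref{class}, with a loss independent of the space.

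So far the mean of $f$ has been free. For probability densities it equals $1$, and the $\Phi$-entropy becomes a Csisz\'ar divergence. For the Gaussian measure we can treat each mean separately. Given $c\in I$, let $A_c\in[0,\infty]$ be the least $A$ such that \eqref{two} holds whenever $(1-p)a+pb=c$.

\begin{theorem}\label{gauss}
Let $\Phi\in C^2(I)$ be convex, $c\in I$ and $d\in\mathbb{N}$. Let $\gamma$ be the standard Gaussian measure on $\R^d$. Denote by $C\in[0,\infty]$ the best constant in
\[
\int\Phi(f)\,d\gamma-\Phi(c)\le C\int\Phi''(f)|\nabla f|^2\,d\gamma,
\]
where $f$ ranges over Lipschitz functions with values in a compact subset of $I$ and $\int f\,d\gamma=c$. Then $A_c/77\le C\le10A_c$.
\end{theorem}

\begin{remark}
(1)
Condition \eqref{Ainf} says that $\Phi'$ is locally absolutely continuous (Lemma~\ref{doub}) and that $\sqrt{\Phi''}$ satisfies the reverse H\"older inequality with exponent $2$. The latter is equivalent to $\Phi''\in A_\infty$; see~\cite{SW}. On $\R$, conditions \eqref{Alog} and \eqref{Ainf} coincide, so case (ii) does not occur there.

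(2)
The Tsallis density, with $\Phi''(x)=x^{q-2}$ on $(0,\infty)$, is in case (i), (ii) or (iii) according as $q>1$, $q=1$ or $q<1$. The density with
\[
\Phi''(x)=(1+x)^{-1}\log^{\sigma}(e+x)\qquad\text{on }(0,\infty)
\]
is in case (ii) for $\sigma>-1$ and in case (iii) for $\sigma\le-1$. For $q>2$, and for $-1<\sigma<0$, the function $1/\Phi''$ is not comparable to any concave function. So Theorem~\ref{class} does not follow from Theorem~\ref{LO} by a bounded perturbation of $\Phi''$.

(3)
The conclusions of (i) and (ii) are different. Let $\pi=(1-p,p)$, $\pi_1=(1/2,1/2)$, $k=\alpha_1=1$ and $\beta=0$. Then $C_2=4p(1-p)$, while $C_1\ge2p\log_2(1/p)$.

(4)
Let $\Phi''=1/\phi$ with $\phi:(0,\infty)\to(0,\infty)$ continuous and nondecreasing, as for the deformed entropies of Naudts~\cite{N}. Then (d) is a condition on averages of Takatsu's ratio: there exists $A<\infty$ such that
\begin{equation}\label{ratio}
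\sup_{t>0}\int_r^1\frac{\Phi''(ut)}{\Phi''(t)}\,du\le A\log\frac1r\qquad\text{for }r\in(0,1).
\end{equation}
Indeed, \eqref{ratio} implies \eqref{Alog} with the same $A$, because $g(rt,t)^2\ge(1-r)^2t^2\Phi''(t)$. The converse follows from \eqref{e1} and \eqref{e3} below, since the monotonicity of $\Phi''$ makes the quantity $m(t)$ there comparable to $t\Phi''(t)$.

If $\phi(r)/r$ is also nonincreasing, then \eqref{ratio} holds with $A=1$. This includes every density on $(0,\infty)$ for which $1/\Phi''$ is positive and concave. By Proposition~\ref{upper}, all these densities satisfy $C_\Phi\le KC_1$ with one absolute constant $K$. For the powers $x^q$ with $1<q\le2$, such a uniform implication from the modified logarithmic Sobolev inequality is due to Adamczak, Polaczyk and Strzelecki~\cite{APS}.

(5)
The upper bounds in Theorem~\ref{tri} apply in particular to functions of mean $1$. The lower bounds, case (iii), and the necessity of (c) and (d) use functions of arbitrary mean. We do not classify the densities satisfying \eqref{ten} for one fixed mean.

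(6)
Composing $f$ with a monotone map centered at a well-chosen point is the idea of Matou\v{s}ek's extrapolation of Poincar\'e inequalities~\cite{M}. Testing on functions that are constant outside a thin layer belongs to the capacity method; see~\cite{BR}. Cattiaux and Guillin~\cite{CG} used capacities for inequalities of the type in Theorem~\ref{gauss}, for general measures but under structural assumptions on $\Phi$.
\end{remark}

In the next section we first show that \eqref{two} and \eqref{Alog} are necessary (Propositions~\ref{cube} and~\ref{improve}). We then construct maps that compare $B_\Phi$ with $B_1$ (Proposition~\ref{map}), and prove the three theorems in order.

\section{Proofs}
We write $B=B_\Phi$. Let $\mu$ be the measure on $I$ with $\mu((a,b])=\Phi'(b)-\Phi'(a)$. Its absolutely continuous part has density $\Phi''$, so
\begin{equation}\label{CS}
\int_E\sqrt{\Phi''}\,dt\le\sqrt{|E|\,\mu(E)}
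\end{equation}
for relatively compact Borel sets $E\subset I$. We abbreviate $\mu([a,b])$ to $\mu[a,b]$.

The identity $\E_\pi B(f,c)=\Ent_\pi^\Phi(f)+B(\E_\pi f,c)$ shows that
\begin{equation}\label{var}
\Ent^\Phi_\pi(f)=\E_\pi B(f,\E_\pi f)=\min_{c\in I}\E_\pi B(f,c).
\end{equation}
We use two consequences. First, for $\lambda\ge0$,
\begin{equation}\label{atoms}
\pi(f=a)\ge\lambda(1-p),\quad \pi(f=b)\ge\lambda p
\quad\Longrightarrow\quad \Ent^\Phi_\pi(f)\ge\lambda\Delta_{a,b}(p).
\end{equation}
Second, let $\Psi$ be another convex function and let $T$ map $I$ into its domain. If $B_\Psi(T(x),T(y))\le KB(x,y)$ for all $x,y\in I$, then in every system
\begin{equation}\label{comp}
\Ent^\Psi_\pi(T(f))\le K\Ent^\Phi_\pi(f),\qquad \cE^\Psi(T(f))\le K\cE^\Phi(f).
\end{equation}
To see this, apply \eqref{var} to $\Psi$ with $c=T(\E_\pi f)$, and likewise for each $\pi_j$.

Let $\psi$ be the standard normal density and $\Gamma(r):=\int_r^\infty\psi(t)\,dt$. Note that $\Gamma(1)>1/7$. For $r\ge1$, the elementary bounds $\psi(r-1/r)\le e\psi(r)$, $\psi(r)\le2r\Gamma(r)$ and $\Gamma(r)\le e^{-r^2/2}$ give
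\begin{equation}\label{tail}
\psi(r-1/r)\le2er\Gamma(r),\qquad r\psi(r-1/r)\le4e\,h(\Gamma(r)).
\end{equation}

\begin{proposition}\label{cube}
If $C:=\sup_nC_\Phi(\cW_n)<\infty$, then \eqref{two} holds with $A=112eC$.
\end{proposition}
\begin{proof}
Fix $a<b$ and $\varepsilon>0$. We claim that there are arbitrarily large $N$ and partitions $a=x_0<\dots<x_N=b$ such that
\begin{equation}\label{part}
N\sum_{k=1}^N(x_k-x_{k-1})(\Phi'(x_k)-\Phi'(x_{k-1}))\le g(a,b)^2+\varepsilon.
\end{equation}
Divide $(a,b]$ into $M$ equal half-open intervals $J_1,\dots,J_M$, and put $w_M:=\mu(J_l)/|J_l|$ on $J_l$. As $M\to\infty$, we have $w_M\to\Phi''$ almost everywhere. The functions $\sqrt{w_M}$ are bounded in $L^2$, hence uniformly integrable. Therefore
\[
\sum_l\sqrt{|J_l|\mu(J_l)}=\int_a^b\sqrt{w_M}\,dt\longrightarrow g(a,b).
\]
Choose $M$ and positive rationals $\eta_l\ge\sqrt{|J_l|\mu(J_l)}$ with $(\sum_l\eta_l)^2\le g(a,b)^2+\varepsilon$. Take a large $L$ such that all $L\eta_l$ are integers, and divide $J_l$ into $L\eta_l$ equal parts. Then $N=L\sum_l\eta_l$, and the sum in \eqref{part} equals $\sum_l|J_l|\mu(J_l)/(L\eta_l)\le L^{-1}\sum_l\eta_l$. This proves the claim.

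Let $0<p\le1/8$ and write $p=\Gamma(r)$, so that $r\ge1$. Set
\[
n:=\lceil(2rN)^2\rceil,\qquad j:=\left\lceil\frac n2+\left(r-\frac1r\right)\frac{\sqrt n}2\right\rceil.
\]
For $\omega\in\{0,1\}^n$ with $j+k$ ones, define $f(\omega)$ to be $a$ if $k\le0$, $x_k$ if $0\le k\le N$, and $b$ if $k\ge N$. Then $\pi(f=a)\ge1/2$, and $\pi(f=b)\to p$ as $N\to\infty$ by the central limit theorem. By \eqref{atoms}, $\Ent_\pi^\Phi(f)\ge\Delta_{a,b}(p)/2$ for large $N$.

In the system $\cW_n$, the quantity $\cE^\Phi(f)$ is $2^{-n}$ times the sum of
\[
(f(\omega)-f(\omega'))\big(\Phi'(f(\omega))-\Phi'(f(\omega'))\big)
\]
over all edges $\{\omega,\omega'\}$. There are $n\binom{n-1}{j+k-1}$ edges between the levels $j+k-1$ and $j+k$. For $k\ge1$, this is at most $n\binom{n-1}{j}$. The local limit theorem gives
\[
2^{-n}n\binom{n-1}{j}\sim\sqrt n\,\psi(r-1/r)\sim2rN\psi(r-1/r).
\]
By \eqref{tail} and \eqref{part}, $\limsup_{N\to\infty}\cE^\Phi(f)\le8e\,h(p)(g(a,b)^2+\varepsilon)$. Hence
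\[
\Delta_{a,b}(p)\le16eC\,h(p)g(a,b)^2.
\]
Reversing the order of the $x_k$ gives the same bound for $\Delta_{a,b}(1-p)$. For $p\in[1/8,7/8]$, concavity gives $\Delta_{a,b}(p)\le7\Delta_{a,b}(1/8)$, while $h(p)\ge h(1/8)$.
\end{proof}

\begin{proposition}\label{improve}
Condition \eqref{two} implies \eqref{Alog}, with a constant depending only on that in \eqref{two}.
\end{proposition}
\begin{proof}
For $J=[a,b]\subset I$ and $0<p\le1/4$, put $J_p:=[a+p|J|,b-p|J|]$. We write $g(J)$ for $g(a,b)$. The formula
\[
\Delta_{a,b}(u)=\int_{(a,b)}\min\{(1-u)(t-a),\,u(b-t)\}\,d\mu(t)\qquad\text{for }u\in[0,1]
\]
yields $\Delta_{a,b}(p)+\Delta_{a,b}(1-p)\ge p|J|\mu(J_p)$. Since $h(p)\le2p\log(1/p)$, we obtain
\begin{equation}\label{weak}
|J|\mu(J_p)\le4A\log(1/p)\,g(J)^2.
\end{equation}
By \eqref{CS} and \eqref{weak}, for $k\ge2$,
\[
g(J_{2^{-k-1}})-g(J_{2^{-k}})\le\sqrt{2^{-k}|J|\mu(J_{2^{-k-1}})}\le\sqrt{4A(k+1)2^{-k}}\;g(J).
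\]
Choose $k_0\ge2$ so that the coefficients on the right, summed over $k\ge k_0$, are at most $1/2$. With $\delta:=2^{-k_0}$, it follows that $g(J)\le2g(J_\delta)$. Consequently,
\[
|J_p|\mu(J_p)\le16A\log(1/p)\,g(J_p)^2\qquad\text{for }0<p\le\delta.
\]
Now let $J'\subset I$ be a nondegenerate compact interval at distance $D\in(0,\infty]$ from $\R\setminus I$. Put $p:=\delta/(1+|J'|/D)$. The interval $J$ with $J_p=J'$ lies in $I$, because $p|J|\le2p|J'|<D$. Finally, $\log(1/p)$ is at most $\log(1/\delta)$ times the value of $\ell$ at $J'$.
\end{proof}

We turn to sufficiency, where we may assume $A\ge1$. From now on, $X\lesssim Y$ means $X\le KY$ with $K$ depending only on $A$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

\begin{lemma}\label{doub}
Assume \eqref{Alog}. Then $d\mu=\Phi''\,dt$, and $g(a,b)>0$ for $a<b$.

Suppose that the inequality in \eqref{Ainf} holds with a constant $A_0\ge1$ on all subintervals of a compact interval $J\subset I$. Then $\mu(J)\le K\mu(J')$ for every interval $J'\subset J$ with $|J'|\ge\kappa|J|>0$, where $K$ depends only on $A_0$ and $\kappa$. Moreover, for $x,y\in J$, the quantities
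\[
B(x,y),\qquad (x-y)(\Phi'(x)-\Phi'(y)),\qquad g(x,y)^2
\]
agree up to factors depending only on $A_0$.
\end{lemma}
\begin{proof}
By \eqref{Alog}, every compact $J\subset I$ admits some $A_0$. The Cauchy--Schwarz inequality gives $\mu((a,b])\le A_0\int_a^b\Phi''dt$ for $[a,b]\subset J$. Thus $\mu$ is absolutely continuous.

Let $J'\subset J''\subset J$ be intervals with $|J''\setminus J'|\le|J''|/(4A_0)$. By \eqref{CS},
\[
\sqrt{|J''|\mu(J'')/A_0}\le\int_{J''}\sqrt{\Phi''}\,dt
\le\sqrt{|J''|\mu(J')}+\tfrac12\sqrt{|J''|\mu(J'')/A_0}.
\]
Hence $\mu(J'')\le4A_0\mu(J')$, and iteration gives the asserted bound on $\mu(J)$. Since $\mu\ne0$, every nondegenerate interval has positive measure. Then $g(a,b)>0$ by \eqref{Alog}.

Finally, $B(x,y)$ is the integral of $|x-t|\,d\mu(t)$ over the interval between $x$ and $y$. The half of this interval adjacent to $y$ carries a fixed proportion of its mass, so the first two quantities are comparable. The last two are comparable by \eqref{CS} and the assumption.
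\end{proof}

When $\Phi$ is differentiable, our conditions and the constants $C_\Phi(\cX)$ are invariant under affine changes of variable, including reflections. If $I\ne\R$, we may therefore assume that
\begin{equation}\label{norm}
I=(0,\infty),\ R:=\infty\qquad\text{or}\qquad I=(0,3),\ R:=5/2.
\end{equation}
In both cases, $\ell(a,b)\le3(1+\log(b/a))$ for $0<a<b<R$. For $x\in(0,R)$, put
\[
m(x):=\mu[x/2,x],\qquad G(x):=\int_0^x\sqrt{\Phi''}\,dt.
\]

\begin{lemma}\label{end}
Assume \eqref{Alog} and \eqref{norm}. For $x,y,z\in(0,R)$,
\begin{align}
&m(x)\asymp m(y),\quad B(x,y)\asymp g(x,y)^2&&\text{if }1/2\le x/y\le2,\label{e1}\\
&G(x)^2\asymp g(x/2,x)^2\asymp xm(x),\label{e2}\\
&\mu[y,x]\lesssim m(x)\log(x/y)&&\text{if }y\le x/2,\label{e3}\\
&\frac{\mu[z,x]}{\log(x/z)}\lesssim\frac{\mu[y,x]}{\log(x/y)}&&\text{if }z\le y\le x/2,\label{e4}\\
&B(x,y)\asymp x\mu[y,x],\quad B(y,x)\asymp xm(x)&&\text{if }y\le x/2.\label{e5}
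\end{align}
\end{lemma}
\begin{proof}
Lemma~\ref{doub} applies to $[t/4,t]$ with $A_0=9A$ for each $t<R$. This gives \eqref{e1} and the second comparison in \eqref{e2}.

Put $g_k:=g(2^{-k}x,x)$. For $k\ge1$, \eqref{CS} and \eqref{Alog} give
\[
g_k-g_{k-1}\le\sqrt{2^{-k}x\,\mu[2^{-k}x,x]}\le\sqrt{6A(1+k)2^{-k}}\;g_k.
\]
Choose $k_0$ so that the coefficients on the right, summed over $k>k_0$, are at most $1/2$. Since $g_k$ increases, $g_k\le2g_{k_0}$ for all $k$. By \eqref{e1} and the second comparison in \eqref{e2}, $g_{k_0}^2\lesssim xm(x)$. This proves \eqref{e2}. Now \eqref{e3} follows from \eqref{Alog} and $g(y,x)\le G(x)$.

Let $z\le y\le x/2$. For $t\in[y,x]$, \eqref{e3} gives
\[
\mu[z,y]\le\mu[z/2,t]\lesssim m(t)\log(x/z).
\]
We integrate this against $dt/t$ over $[y,x]$. By Fubini's theorem and $m(y)\lesssim m(2y)$,
\[
\int_y^xm(t)\,\frac{dt}t\le\mu[y/2,x]\lesssim\mu[y,x].
\]
Thus $\mu[z,y]\log(x/y)\lesssim\mu[y,x]\log(x/z)$, which implies \eqref{e4}.

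For $y\le x/2$, we have
\begin{gather*}
\frac x4\,\mu[y,3x/4]\le B(x,y)\le x\mu[y,x],\\
\frac x4\,\mu[3x/4,x]\le B(y,x)\le\int_0^xt\,d\mu(t)\le\sum_{k\ge0}2^{-k}x\,\mu[2^{-k-1}x,x].
\end{gather*}
Both halves of $[x/2,x]$ have mass comparable to $m(x)$. The last sum is $\lesssim xm(x)$ by \eqref{e3}. This proves \eqref{e5}.
\end{proof}

We now compare $B$ with $B_1(u,v)=u\log(u/v)-u+v$. The comparison has to be one-sided for all pairs of points, but two-sided only around a center $c$. This allows the map to depend on the center. We use the elementary inequalities
\begin{equation}\label{B1}
(\sqrt u-\sqrt v)^2\le B_1(u,v)\le\min\left\{\frac{(u-v)^2}v,\ (u-v)\log\frac uv\right\}.
\end{equation}

\begin{proposition}\label{map}
Assume \eqref{Alog} and \eqref{norm}. For $c\in(0,R)$, there are increasing maps $T_c:(0,R)\to(0,\infty)$ such that, for all $x,y\in(0,R)$,
\begin{align}
B_1(T_c(x),T_c(y))&\lesssim B(x,y),\label{m1}\\
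B(x,c)&\lesssim B_1(T_c(x),T_c(c)).\label{m2}
\end{align}
Moreover, $T_c(x)$ and $T_c(c)$ are continuous in $c$.
\end{proposition}
\begin{proof}
Define
\[
\theta_c(t):=\begin{cases}1&\text{if }t\le c,\\[2pt]
\dfrac{\mu[c/2,t]}{m(t)\log_2(2t/c)}&\text{if }t\ge c,\end{cases}
\qquad
T_c(x):=G(c)^2+\int_0^x\theta_c\,d(G^2).
\]
The function $\theta_c(t)$ is positive and continuous in $(c,t)$, and $\theta_c\lesssim1$ by \eqref{e3}. Continuity in $c$ follows from dominated convergence and $T_c(c)=2G(c)^2$. We now fix $c$ and drop it from $\theta_c$ and $T_c$.

If $c\le t\le t'\le2t$, then $\mu[c/2,t']\le\mu[c/2,t]+m(t')\lesssim\mu[c/2,t]$ by \eqref{e1}. It follows that $\theta(t)\asymp\theta(t')$ whenever $1/2\le t/t'\le2$.

We claim that
\begin{equation}\label{size}
T(x)\asymp\theta(x)G(x)^2\asymp V(x):=\frac{x\,\mu[c/2,x]}{\log_2(2x/c)}\qquad\text{for }x\ge c.
\end{equation}
The second comparison follows from \eqref{e2}. So does the lower bound for $T(x)$, on restricting the integral to $[x/2,x]$. For the upper bound, note that $V(c)\le2V(x)$, and that $V(2^{-j}x)\le(j+1)2^{-j}V(x)$ for each integer $j\ge0$ with $2^{-j}x\ge c$. Splitting the integral dyadically, we get
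\[
T(x)\lesssim V(c)+\sum_{j\ge0,\ 2^{-j}x\ge c}V(2^{-j}x)\lesssim V(x).
\]
This proves \eqref{size}. For $x\le c$, we have $G(c)^2\le T(x)\le2G(c)^2$. Therefore $T\gtrsim\theta G^2$ everywhere, and
\begin{equation}\label{Td}
T(x)\asymp T(y)\qquad\text{if }1/2\le x/y\le2.
\end{equation}

We prove \eqref{m1} in three cases, using \eqref{B1} and Lemma~\ref{end}. If $1/2\le x/y\le2$, then $|T(x)-T(y)|\asymp\theta(y)G(y)g(x,y)$, and so
\[
B_1(T(x),T(y))\le\frac{(T(x)-T(y))^2}{T(y)}\lesssim\theta(y)g(x,y)^2\lesssim B(x,y).
\]
If $x\le y/2$, then
\[
B_1(T(x),T(y))\le T(y)-T(x)\lesssim G(y)^2\lesssim B(x,y).
\]
If $x\ge2y$, it suffices to show that
\[
(T(x)-T(y))\log\frac{T(x)}{T(y)}\lesssim x\mu[y,x].
\]
For $x\le c$, the left side is at most $G(x)^2\log2\lesssim xm(x)\le x\mu[y,x]$. For $x>c$, put $y':=\max\{y,c/2\}\le x/2$. Then $T(y)\asymp T(y')$, and \eqref{Td} gives $\log(T(x)/T(y))\lesssim\log(x/y')$. By \eqref{size} and \eqref{e4} with $z=c/2$, the left side is
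\[
\lesssim V(x)\log(x/y')\lesssim x\mu[y',x]\le x\mu[y,x].
\]

It remains to prove \eqref{m2}. Let $x\le2c$. Then $T(x)\asymp T(c)\asymp G(c)^2$ and $|T(x)-T(c)|\gtrsim G(c)g(x,c)$. Thus $B_1(T(x),T(c))\gtrsim g(x,c)^2$ by \eqref{B1}. We have $g(x,c)^2\gtrsim B(x,c)$, by \eqref{e1} if $x\ge c/2$, and by \eqref{e2} and \eqref{e5} otherwise.

Let $x\ge2c$ and $\rho:=T(x)/T(c)$. Then $\rho-1\ge(T(2c)-T(c))/T(c)\gtrsim1$, so that $\log\rho-1+1/\rho\gtrsim1+\log\rho$. Also, by \eqref{size},
\[
\rho\gtrsim\frac{V(x)}{V(c)}\ge\frac{x/c}{\log_2(2x/c)}\gtrsim\sqrt{x/c},
\]
so that $1+\log\rho\gtrsim\log_2(2x/c)$. We conclude that
\[
B_1(T(x),T(c))=T(x)\Big(\log\rho-1+\frac1\rho\Big)\gtrsim x\mu[c/2,x]\ge B(x,c).\qedhere
\]
\end{proof}

\begin{proposition}\label{upper}
If \eqref{Alog} holds, then $C_2(\cX)\le C_\Phi(\cX)\lesssim C_1(\cX)$ for every system $\cX$. If \eqref{Ainf} holds, then also $C_\Phi(\cX)\lesssim C_2(\cX)$.
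\end{proposition}
\begin{proof}
We omit $\cX$ from the notation. In each comparison we may assume that the constant on the right is finite.

By Lemma~\ref{doub}, there is a point $c$ at which $\Phi'$ is differentiable with $\Phi''(c)>0$. As $\varepsilon\to0$,
\[
\varepsilon^{-2}B(c+\varepsilon u,c+\varepsilon v)\longrightarrow\tfrac12\Phi''(c)(u-v)^2.
\]
Testing on $c+\varepsilon f$ gives $C_2\le C_\Phi$. In particular, $C_2\le C_1$.

Assume \eqref{Ainf}, and let $F$ be a primitive of $\sqrt{\Phi''}$. By Lemma~\ref{doub}, $F$ is a homeomorphism onto an open interval, and $B(x,y)\asymp(F(x)-F(y))^2$ on $I$. Applying \eqref{comp} to $F^{-1}$ and to $F$, we find
\[
\Ent^\Phi_\pi(f)\lesssim\Ent^2_\pi(F(f))\le C_2\,\cE^2(F(f))\lesssim C_2\,\cE^\Phi(f).
\]
This proves the second assertion, and also the first when $I=\R$.

Now assume \eqref{Alog} and \eqref{norm}, and let $f:\Omega\to(0,R)$. The continuous function $c\mapsto\E_\pi T_c(f)-T_c(c)$ is nonnegative at $\min f$ and nonpositive at $\max f$. Let $c$ be a zero. By \eqref{var}, \eqref{m2}, \eqref{m1} and \eqref{comp},
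\begin{equation}\label{main}
\begin{split}
\Ent^\Phi_\pi(f)&\le\E_\pi B(f,c)\lesssim\E_\pi B_1(T_c(f),T_c(c))=\Ent^1_\pi(T_c(f))\\
&\le C_1\,\cE^1(T_c(f))\lesssim C_1\,\cE^\Phi(f).
\end{split}
\end{equation}
This settles the case $I=(0,\infty)$.

Finally, let $I=(0,3)$ and $f:\Omega\to I$. After a reflection, we may assume that $\pi(f\le3/2)\ge1/2$. Put $f_0:=\min\{f,2\}$ and $c:=\E_\pi f_0\le7/4$. Apply the second part of \eqref{e5} to $\Phi(3-\cdot)$ and let $y\to0$. Together with Lemma~\ref{doub}, this gives
\[
\int_{15/8}^3(3-t)\,d\mu(t)\lesssim\mu[15/8,39/16]\lesssim\mu[7/4,15/8].
\]
Hence, for $x>2$,
\[
B(x,c)\le\int_c^3(3-t)\,d\mu(t)\lesssim\mu[c,15/8]\le8B(2,c).
\]
It follows that $\Ent^\Phi_\pi(f)\le\E_\pi B(f,c)\lesssim\Ent^\Phi_\pi(f_0)$. The integral formula for $B$ shows that $B(\min\{x,2\},\min\{y,2\})\le B(x,y)$, so $\cE^\Phi(f_0)\le\cE^\Phi(f)$ by \eqref{comp}. We conclude by applying \eqref{main} to $f_0$.
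\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{class}}]
Clearly (a) implies (b). By \eqref{var}, we have $\Delta_{a,b}(1/2)\le(B(a,b)+B(b,a))/4$. On the uniform cube, the double sum in \eqref{ten} is therefore at most half of the quantity $\cE^\Phi(f)$ of $\cW_n$. So (b) implies $\sup_nC_\Phi(\cW_n)<\infty$, and Proposition~\ref{cube} gives (c). By Proposition~\ref{improve}, (c) implies (d).

The double sum in \eqref{ten} defines a system, for which $C_1\le1$ by Theorem~\ref{LO}. Thus (d) implies (a) by Proposition~\ref{upper}.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{tri}}]
The three assumptions on $\Phi$ are exclusive and exhaustive. The constants $C_\Phi(\cW_n)$ are nondecreasing in $n$, as one sees from functions that do not depend on the last coordinate. Hence (iii) follows from Propositions~\ref{cube} and~\ref{improve}. Proposition~\ref{upper} gives (i) and the upper bound in (ii). For the lower bound in (ii), we shall recover $B_1$ by averaging dilations of $B$.

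Assume that \eqref{Alog} holds and \eqref{Ainf} fails. Then $I\ne\R$, and we normalize as in \eqref{norm}. We claim that, after a reflection if necessary in the case $I=(0,3)$,
\begin{equation}\label{unb}
\sup_{0<x<R}\frac{\mu((0,x])}{m(x)}=\infty.
\end{equation}
Indeed, if the supremum is finite, then \eqref{Ainf} holds on $(0,R)$. This follows from \eqref{e2} for $a\le b/2$, and from \eqref{Alog} for $a\ge b/2$. If $I=(0,3)$ and the supremum is finite for the reflected function too, then \eqref{Ainf} also holds on $(1/2,3)$, and $\mu(I)<\infty$. All remaining intervals contain $[1/2,5/2]$, so \eqref{Ainf} holds on $I$. This proves the claim.

Next, there are $0<s_n<t_n<R$ such that
\begin{equation}\label{fol}
\frac{m(s_n)+m(t_n)}{\mu[s_n,t_n]}\longrightarrow0.
\end{equation}
If $\mu((0,1])<\infty$, choose $t_n$ by \eqref{unb} and then take $s_n$ small enough. If $\mu((0,1])=\infty$, take $t_n=1$. In this case $\liminf_{s\downarrow0}m(s)/\mu[s,1]=0$, since otherwise $\mu[2^{-k},1]$ would grow exponentially in $k$, contrary to \eqref{e3}. This provides $s_n$.

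For $u,v\in(0,1]$, Fubini's theorem gives
\[
\frac1{\mu[s_n,t_n]}\int_{s_n}^{t_n}B(\lambda u,\lambda v)\,\frac{d\lambda}{\lambda^2}
=\int_v^u\frac{u-z}z\cdot\frac{\mu[s_nz,t_nz]}{\mu[s_n,t_n]}\,dz.
\]
For $z\in[\varepsilon,1]$, \eqref{e1} shows that
\[
\big|\mu[s_nz,t_nz]-\mu[s_n,t_n]\big|\le\mu[s_nz,s_n]+\mu[t_nz,t_n]\le K_{A,\varepsilon}\,(m(s_n)+m(t_n)).
\]
By \eqref{fol}, the averages above tend to $\int_v^u(u-z)z^{-1}dz=B_1(u,v)$.

Suppose that $C_\Phi(\cX)<\infty$, and let $f:\Omega\to(0,1]$. By \eqref{var}, both sides of
\[
\Ent^\Phi_\pi(\lambda f)\le C_\Phi(\cX)\,\cE^\Phi(\lambda f)
\]
are finite linear combinations of terms $B(\lambda u,\lambda v)$, where $u,v\in(0,1]$ and the coefficients do not depend on $\lambda$. Averaging as above and letting $n\to\infty$, we obtain $\Ent^1_\pi(f)\le C_\Phi(\cX)\cE^1(f)$. By homogeneity, this holds for all positive $f$. Thus $C_1(\cX)\le C_\Phi(\cX)$.
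\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{gauss}}]
For $a<c<b$, put $p:=(c-a)/(b-a)$ and $\nu_{a,b}:=(1-p)\delta_a+p\delta_b$. We first show that, for any real function $u$,
\begin{equation}\label{pt}
h(p)(u(b)-u(a))^2\le2\Ent^1_{\nu_{a,b}}(u^2)+6\,\E_{\nu_{a,b}}u^2,
\end{equation}
where $0\log0:=0$. By symmetry, assume $p\le1/2$. Apply the entropy inequality $\E[u^2w]\le\Ent^1(u^2)+\E[u^2]\log\E e^w$ with $w(a)=0$ and $w(b)=\log(1/p)$. It gives
\[
p\log(1/p)\,u(b)^2\le\Ent^1_{\nu_{a,b}}(u^2)+\E_{\nu_{a,b}}u^2.
\]
Now \eqref{pt} follows from $(u(b)-u(a))^2\le2u(a)^2+2u(b)^2$ and the bounds $h(p)\le2(1-p)$ and $h(p)\le p\log(1/p)+p$.

Assume $A_c<\infty$. Let $f$ be a nonconstant function as in the theorem, let $\nu$ be its law, and put $v:=\int(f-c)_+\,d\gamma=\int(c-f)_+\,d\gamma$. Then
\[
\nu=\nu(\{c\})\delta_c+\iint_{a<c<b}\nu_{a,b}\,d\Lambda(a,b),\qquad d\Lambda(a,b):=\frac{b-a}v\,d\nu(a)\,d\nu(b).
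\]
Let $u$ be the primitive of $\sqrt{\Phi''}$ with $\int u\,d\nu=0$. By \eqref{pt} and the concavity of $\Ent^1_\nu(u^2)$ in $\nu$,
\[
\int\Phi(f)\,d\gamma-\Phi(c)=\iint\Delta_{a,b}(p)\,d\Lambda\le A_c\left(2\Ent^1_\nu(u^2)+6\,\E_\nu u^2\right).
\]
The function $U:=u(f)$ is Lipschitz, has mean zero, and satisfies $|\nabla U|^2=\Phi''(f)|\nabla f|^2$ almost everywhere. The Gaussian logarithmic Sobolev inequality~\cite{G} and the Gaussian Poincar\'e inequality state that
\[
\Ent^1_\gamma(U^2)\le2\int|\nabla U|^2d\gamma,\qquad\int U^2d\gamma\le\int|\nabla U|^2d\gamma.
\]
Hence $C\le10A_c$.

For the converse, assume $C<\infty$. It suffices to use functions of one variable. Fix $a<c<b$ and assume $p\le1/2$; otherwise exchange the roles of $a$ and $b$. For $\varepsilon>0$, let $F$ be a primitive of $\sqrt{\Phi''+\varepsilon}$. For $r\in\R$, put $\bar r:=\max\{r,1\}$. Let $f_r$ equal $a$ on $(-\infty,r-1/\bar r]$ and $b$ on $[r,\infty)$, with $F(f_r)$ affine in between.

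The function $f_r$ is Lipschitz. Its mean is continuous in $r$, and tends to $b$ as $r\to-\infty$ and to $a$ as $r\to\infty$. Choose $r$ so that the mean is $c$. Then
\[
\Gamma(r)\le p\le\Gamma(r-1/\bar r).
\]
In particular $r\ge0$, and so $\gamma(f_r=a)\ge\Gamma(1)>1/7$. Moreover, $\gamma(f_r=b)=\Gamma(r)\ge p/7$. This is clear for $r\le1$. For $r\ge1$, it follows from \eqref{tail}, because
\[
\Gamma(r-1/r)\le\Gamma(r)+\psi(r-1/r)/r\le(1+2e)\Gamma(r).
\]
Since \eqref{atoms} is valid on any probability space, we obtain
\[
\frac17\Delta_{a,b}(p)\le C\int|(F(f_r))'|^2d\gamma\le C\,(F(b)-F(a))^2\;\bar r\max_{[r-1/\bar r,\,r]}\psi.
\]
If $r\ge1$, then $\bar r\max\psi\le4e\,h(\Gamma(r))\le4e\,h(p)$ by \eqref{tail}. If $r\le1$, then $p>1/7$ and $\bar r\max\psi<1<4e\,h(p)$. Letting $\varepsilon\to0$, we conclude that $A_c\le28eC\le77C$.
\end{proof}

\end{document}
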